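\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\load}{\mathsf{load}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\sync}{\mathsf{sync}}
\newcommand{\probe}{\mathsf{probe}}
\newcommand{\pf}{\noindent{\bf Proof} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf An Algebraic Characterization of Maximal Permissiveness in Modular Control with Hidden Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when supervisors of bounded size can control arbitrarily large modular discrete-event systems with no loss of permissiveness. Plants are built from a finite library of interactions that includes unknown inputs, sensor readings, and synchronization on a value. The occurrence of an interaction is observed, but its data are not. Modules are mutually controllable, and specifications are subautomata of the modules. A supervisor is attached to each set of at most $k$ modules, $k\ge2$, and one round of local communication is allowed per event. We require either that the supervisors follow one common design or that only the participants of an event decide on it. Bounded supervisors of this kind are maximally permissive for all plants over the library if and only if the library is preserved by a near-unanimity operation of arity $k+1$. We also show that the worst-case total memory of an unrestricted maximally permissive supervisor is either polynomial or exponential in the number of modules. The resulting three-way classification of libraries is decidable.
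\end{abstract}

\section{Introduction}

A large discrete-event system is usually given as a synchronous product of small modules, and one would like its supervisor to be assembled from small parts as well. Under partial observation much is at stake. A monolithic supervisor keeps track of a set of global states, so its size can be doubly exponential in the number of modules. Related verification problems are EXPSPACE-complete \cite{MY}.

Komenda, Lin, and van Schuppen \cite{KLS} compared the cost and the permissiveness of modular and monolithic supervisors. They isolated three algebraic properties of synthesis under which local supervisors lose nothing, and derived them from conditions such as mutual controllability \cite{LW02} and mutual normality. Komenda and Masopust \cite{KM} later replaced mutual normality by modified observation consistency, which holds when all shared events are observable. That condition has since been shown to be undecidable \cite{MKMJ}.

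All these conditions are sufficient for one particular construction to work. When modules exchange hidden data and the conditions fail, a better construction might still succeed. It could use supervisors for groups of modules, let them communicate, or let them store something other than state estimates. This raises the question of which interactions among modules admit a maximally permissive supervisor made of small parts.

We answer this question for libraries of interactions, in the model summarized in the abstract and defined in Sections 2 and 3. Supervisors of bounded size on groups of $k$ modules suffice exactly when the library is preserved by a near-unanimity operation of arity $k+1$. In that case it is enough to store the state estimate of each group. Otherwise no bounded information of any kind is enough. A weaker algebraic condition separates polynomial from exponential total memory. Our criteria concern all plants over a library, while those of \cite{KLS,KM} concern a single plant, so neither kind of result contains the other.

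The upper bounds rest on the theorem of Baker and Pixley \cite{BP}, which is well known in constraint satisfaction \cite{FV,JCC}, and on a counting theorem of Berman et al.\ \cite{BIM}. The main new step is the necessity of near unanimity, which we obtain from the Hales--Jewett theorem. Our communication pattern is that of quantifier-free dynamic programs, for which Ramsey arguments have given lower bounds on particular queries \cite{GMS,ZS,Ze}; compare also \cite{CFL}. The exponential bound uses a theorem of Barto \cite{Ba18} and adapts an idea from \cite{BCV,CV}. Sufficient conditions for compact state estimates have also been studied in planning \cite{AR,BG}.

Section 2 describes the model. Section 3 defines modular supervisors and states the results. Sections 4 and 5 prove that near unanimity is sufficient and necessary, and Section 6 treats total memory.

\section{Preliminary Results}

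We use generators, synchronous products, controllability, and normality as in \cite{KLS,LW88}. All languages are prefix-closed. For a set $X$ of tuples, $X|_I$ is its projection to the coordinates in $I$.

Fix a finite set $D$ of local states with $|D|\ge2$. An {\em interaction} of arity $r\ge1$ is a relation $R\subseteq D^r\times D^r$ between the old and the new states of $r$ modules. A {\em library} $\Gamma$ is a finite set of interactions that contains the {\em basic} ones,
\[
\load=D\times D,\qquad \rd_d=\{(d,d)\}\ \ (d\in D),
\]
\[
\sync=\{((d,d),(d,d)):d\in D\}.
\]
They describe an unknown input, a sensor that reports $d$, and two modules that synchronize on an unreported value.

A {\em plant over $\Gamma$} has modules $1,\dots,n$, each with state set $D$ and an initial state, and a finite set $E$ of {\em labels}. Each label $e$ has an interaction $R_e\in\Gamma$ and a {\em scope} $(i_1,\dots,i_r)$ of distinct modules, where $r$ is the arity of $R_e$. The set of these {\em participants} is denoted by $J_e$. The events are the triples $(e,p,q)$ with $(p,q)\in R_e$. Such an event belongs to the alphabets of the participants of $e$, and in the generator $G_{i_j}$ it labels the single transition from $p_j$ to $q_j$. Let $G=\|_{i=1}^nG_i$ and $L=L(G)$.

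Observation is by the mask $O(e,p,q)=e$, as in \cite{CDFV}. One may think of an observable event $e$ followed by an unobservable outcome. The {\em state estimate} $X(w)\subseteq D^n$ of $w\in E^*$ is the set of states reached by the strings of $L$ with observation $w$. We call $w$ {\em feasible} if $X(w)\ne\emptyset$.

Each label is controllable or uncontrollable, and its events have the same status. A {\em supervisor} $S$ assigns to each $w\in E^*$ a set of enabled labels that includes the uncontrollable ones. The closed-loop language $L(S/G)$ consists of the strings of $L$ in which each label is enabled after the preceding labels. A deterministic automaton over $E$ {\em realizes} $S$ if its state after $w$ determines $S(w)$.

The specification is $K=\|_{i=1}^nK_i$, where $K_i$ is generated by a subautomaton of $G_i$. Since an event labels only one transition in each participant, $K$ is given by a set of {\em forbidden} events. The closed-loop languages are the nonempty sublanguages of $L$ that are controllable and normal with respect to $O$. We therefore call $S$ {\em maximally permissive} if $L(S/G)$ is the supremal controllable and normal sublanguage $K^{\uparrow cn}$ of $K$.

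\begin{definition}
A {\em $\Gamma$-problem} is a plant over $\Gamma$ with a specification such that $K^{\uparrow cn}\neq\emptyset$ and the following holds. At every reachable state, an uncontrollable event that is defined in one of its participants is defined in all of them.
\end{definition}

The last condition follows from mutual controllability. It holds trivially if all shared labels are controllable.

Let $Z_i$ be the set of states of $G_i$ from which no string of uncontrollable events of $G_i$ contains a forbidden event. An event is {\em bad} if it is forbidden or if it takes some participant $i$ to a state outside $Z_i$.

\begin{proposition} (Monolithic supervisor) \label{mono}
In a $\Gamma$-problem, let $S^*$ disable a controllable label $e$ after $w$ exactly when some bad event $(e,p,q)$ has $p\in X(w)|_{J_e}$. Then $S^*$ is maximally permissive.
\end{proposition}
\pf
Put $Z=\prod_iZ_i$, and let $S$ be any supervisor with $L(S/G)\subseteq K$. From a reachable state outside $Z$, some module has an uncontrollable string that contains a forbidden event. By the last condition in the definition, $G$ can execute this string. Hence $S/G$ stays in $Z$ and executes no bad event. In particular, the initial state is in $Z$. If one string with observation $we$ is in $L(S/G)$, then so are all strings of $L$ with that observation. None of them ends in a bad event, so $S^*$ enables $e$ after $w$. Thus $L(S/G)\subseteq L(S^*/G)$.

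An uncontrollable event that is defined at a state of $Z$ is not bad. By induction, $S^*/G$ stays in $Z$ and executes no bad event. Hence $L(S^*/G)\subseteq K$.
\epf

An operation $f:D^m\to D$ {\em preserves} a relation if, applied coordinatewise to any $m$ tuples of the relation, it gives a tuple of the relation. It is a {\em polymorphism} of $\Gamma$ if it preserves every $R\in\Gamma$, viewed as a subset of $D^{2r}$. A relation is {\em invariant} if all polymorphisms of $\Gamma$ preserve it.

A {\em near-unanimity operation} has arity at least three and satisfies
\[
f(x,\dots,x,y,x,\dots,x)=x
\]
for all $x,y$ and every position of $y$. An {\em $\ell$-edge operation}, $\ell\ge2$, has arity $\ell+1$, satisfies this identity for $y$ in positions $4,\dots,\ell+1$, and satisfies
\[
f(y,y,x,x,\dots,x)=f(y,x,y,x,\dots,x)=x.
\]
Adding a dummy first argument to a near-unanimity operation gives an edge operation. Both kinds are {\em idempotent}, that is, $f(x,\dots,x)=x$. Every idempotent operation preserves the basic interactions, so these do not affect the criteria below.

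\begin{proposition} (Invariance of estimates) \label{inv}
An idempotent polymorphism $f$ of $\Gamma$ preserves every estimate $X(w)$.
\end{proposition}
\pf
The set $X(\varepsilon)$ is a singleton, so $f$ preserves it. Let $y^1,\dots,y^m\in X(we)$ be successors of $x^1,\dots,x^m\in X(w)$. Put $x=f(x^1,\dots,x^m)$ and $y=f(y^1,\dots,y^m)$. Then $x\in X(w)$ by induction. The states $x$ and $y$ agree outside $J_e$ and are related by $R_e$ on $J_e$. Hence $y\in X(we)$.
\epf

\section{Comparison of Monolithic and Modular Control}

Fix $k$. A {\em cluster} is a set of at most $k$ modules. The empty cluster is included and can serve as a coordinator.

\begin{definition} (Modular supervisor)
A {\em $k$-modular supervisor of size $c$} has, for each cluster $I$, a component with state set $\{1,\dots,c\}$ and an initial state. For each label $e$, the component has two rules. Both are arbitrary functions of the current states of the clusters contained in $I\cup J_e$. The first gives the new state of $I$ when $e$ occurs. The second tells whether $I$ vetoes $e$. A controllable label is enabled if no cluster vetoes it.
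\end{definition}

All components are updated simultaneously. Nothing is assumed about the meaning of their states.

\begin{definition} (Local decisions)
The supervisor has {\em local decisions} if a cluster $I$ never vetoes $e$ unless $I\subseteq J_e$.
\end{definition}

\begin{definition} (Uniformity)
The supervisor is {\em uniform} if the initial state of a cluster depends only on the list of initial states of its modules, and the rules of $I$ for $e$ depend only on $R_e$, on the pairs $(p,q)$ for which $(e,p,q)$ is bad, and on the positions of $I$ and of the scope of $e$ in the ordered set $I\cup J_e$.
\end{definition}

A supervisor with local decisions may be designed with full knowledge of the global plant, at any computational cost. A uniform supervisor is designed from local data, but any cluster may veto any label.

\begin{theorem} (Bounded modular supervisors) \label{main}
Let $\Gamma$ be a library and $k\ge2$. The following are equivalent.
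\begin{enumerate}
\item[(1)] $\Gamma$ has a near-unanimity polymorphism of arity $k+1$.
\item[(2)] For some $c$, every $\Gamma$-problem has a maximally permissive uniform $k$-modular supervisor of size $c$.
\item[(3)] For some $c$, every $\Gamma$-problem has a maximally permissive $k$-modular supervisor of size $c$ with local decisions.
\end{enumerate}
If (1) holds, one supervisor of size $2^{|D|^k}$ has both properties.
\end{theorem}

\begin{theorem} (Total memory) \label{memory}
Let $\Gamma$ be a library. If $\Gamma$ has an $\ell$-edge polymorphism, then every $\Gamma$-problem with $n$ modules has a maximally permissive supervisor realized with $2^{O(n^\ell)}$ states. If $\Gamma$ has no edge polymorphism, then there are $\Gamma$-problems with $n$ modules for which every such realization has $2^{2^{\Omega(n)}}$ states. The constants depend on $\Gamma$ and $\ell$.
\end{theorem}

\begin{corollary} (Classification) \label{tri}
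Every library is in exactly one of the following cases, and the case is decidable.
\begin{enumerate}
\item[(a)] It has a near-unanimity polymorphism. Statements (2) and (3) of Theorem \ref{main} hold for some $k\ge2$, and the least such $k$ is computable.
\item[(b)] It has an edge polymorphism but no near-unanimity polymorphism. Polynomially many bits of total memory suffice, but (2) and (3) fail for every $k$.
\item[(c)] It has no edge polymorphism. Exponentially many bits are needed in the worst case, whatever the architecture.
\end{enumerate}
\end{corollary}
\pf
Only the algorithmic claims go beyond the two theorems. Existence of a near-unanimity polymorphism is decidable \cite{Ba13,Zh}, and each fixed arity can be checked by a finite search. Existence of an edge polymorphism is equivalent to congruence modularity of the variety generated by the algebra of polymorphisms \cite{BIM,Ba18}. By Day's theorem \cite{Day}, this can be checked on the finite set of polymorphisms of arity four.
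\epf

\begin{example}
Each library below consists of the basic interactions and the ones named.
\begin{enumerate}
\item Let $D=\{0,\dots,m\}$, and take interactions defined by conjunctions of bounds $z\le b$, $z\ge b$, and $z-z'\le b$ on old and new states. The median of three values is a polymorphism, so pairs suffice. This is the situation of difference bound matrices \cite{Dill}.
\item Let $D=\{0,1\}$ and $r\ge3$, and take an alarm reporting that one of $r$ modules is in state $1$. The operation of arity $r+1$ that returns $1$ when at least two arguments are $1$ is a near-unanimity polymorphism. One of arity $r$ would map the $r$ unit vectors to the zero vector. The least cluster size is therefore $r$.
\item Take $x:=x+y$ modulo $2$. The polymorphisms are the sums of an odd number of arguments. The sum of three is a $2$-edge operation, and no such sum is a near-unanimity operation. This is case (b).
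\item Take $x:=x\vee y$ on $\{0,1\}$. The polymorphisms are the disjunctions of nonempty sets of arguments, and none is an edge operation. This is case (c).
\end{enumerate}
\end{example}

\section{Distributed Computation of Maximally Permissive Supervisors}

We show that (1) implies (2) and (3) in Theorem \ref{main}. The following fact is due to Baker and Pixley \cite{BP}. We include its short proof.

\begin{proposition} (Reconstruction from clusters) \label{bp}
Let $X\subseteq D^U$ be preserved by a near-unanimity operation $f$ of arity $k+1$. If $y\in D^U$ satisfies $y|_I\in X|_I$ for all $I\subseteq U$ with $|I|\le k$, then $y\in X$.
\end{proposition}
\pf
We show $y|_V\in X|_V$ for all $V\subseteq U$ by induction on $|V|$. If $|V|>k$, choose distinct $v_1,\dots,v_{k+1}\in V$ and tuples $x^j\in X$ that agree with $y$ on $V\setminus\{v_j\}$. At each coordinate in $V$, at most one $x^j$ differs from $y$. Hence $f(x^1,\dots,x^{k+1})\in X$ agrees with $y$ on $V$.
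\epf

\begin{proposition} (Sufficiency) \label{suff}
If $\Gamma$ has a near-unanimity polymorphism of arity $k+1$, then every $\Gamma$-problem has a maximally permissive uniform $k$-modular supervisor of size $2^{|D|^k}$ with local decisions.
\end{proposition}
\pf
After $w$, the component $I$ stores $X(w)|_I$. Initially this is the singleton formed by the initial states of its modules.

Let $e$ be a label and $U=I\cup J_e$. By Proposition \ref{inv}, the polymorphism preserves $X(w)$ and hence $X(w)|_U$. By Proposition \ref{bp}, $X(w)|_U$ is the set of tuples that are compatible with the stored sets of all clusters in $U$. The component applies $R_e$ to the coordinates $J_e$ of this set and projects the result to $I$. This gives $X(we)|_I$.

In the same way, the cluster consisting of the first participant of $e$ recovers $X(w)|_{J_e}$. It vetoes $e$ according to Proposition \ref{mono}, and no other cluster vetoes $e$. These rules use only the data permitted by uniformity.
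\epf

The construction also covers a simple form of opacity, a property proposed for further study in \cite{KLS}. Suppose that all labels are controllable, that an intruder sees the labels, and that each module has a set of secret states that excludes its initial state. The intruder must never be certain that a given module is in a secret state. Control does not change the estimate of a permitted observation. It is therefore necessary and sufficient to disable, in addition, every $e$ for which some $X(we)|_{\{i\}}$ is a nonempty set of secret states. The cluster $\{i\}$ computes this set and issues the veto. The resulting supervisor is uniform, and it may use vetoes from non-participants.

\section{Necessity of Near Unanimity}

All lower bounds use one family of $\Gamma$-problems. In the {\em complete problem} $G^n$, all $n$ modules have the same initial state and all labels are controllable. There is one {\em ordinary} label for each interaction and each scope, and none of its events is forbidden. For each module $i$ and each $d\in D$ there is also a label $\probe_{i,d}$ on module $i$. Its interaction is $\load$, and its events that start in state $d$ are forbidden.

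A probe can always be executed by the plant. By Proposition \ref{mono}, every maximally permissive supervisor $S$ for $G^n$ therefore satisfies
\begin{equation}\label{probe}
\probe_{i,d}\in S(w)\iff d\notin X(w)|_{\{i\}}
\end{equation}
for every feasible word $w$ of ordinary labels.

\begin{proposition} (Separation) \label{sep}
Let $w,w'$ be feasible words of ordinary labels with $X(w)\ne X(w')$. Every automaton that realizes a maximally permissive supervisor for $G^n$ is in different states after $w$ and $w'$.
\end{proposition}
\pf
By symmetry, let $a\in X(w)\setminus X(w')$. Let $i$ be least such that no tuple of $X(w')$ begins with $a_1,\dots,a_i$. Append to both words the labels $\rd_{a_j}$ on module $j$, for all $j<i$. Both words remain feasible. By (\ref{probe}), $\probe_{i,a_i}$ is disabled after the first and enabled after the second.
\epf

As a first consequence, communication cannot be dispensed with for any library.

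\begin{proposition} (No communication)
Fix $c$. For large $n$, no family of automata with at most $c$ states each, which read the labels independently, gives a maximally permissive supervisor for $G^n$. This holds for every rule that combines their states into a decision.
\end{proposition}
\pf
The state of module $i$ can be copied to module $j$ by $\load$ on $j$ followed by $\sync$ on $(i,j)$. Take a prime $p>c$ and $n>p$. With one spare module, there is a word $u$ that rotates the states of modules $1,\dots,p$. Let $w$ load module $1$ and then read a value other than its initial state. Since $p$ does not divide $c!$, the feasible words $wu^{c}$ and $wu^{c+c!}$ have different estimates. They lead every automaton with at most $c$ states to the same state. Apply Proposition \ref{sep} to the product of the automata.
\epf

We next make the plant guess a polymorphism. This is the classical construction behind the Galois connection between operations and relations \cite{Ge}. Let $\rho$ be the largest arity in $\Gamma$. A {\em block of dimension $m$} is an interval of $|D|^m+\rho$ modules. The first $|D|^m$ are named by the tuples of $D^m$ in lexicographic order, so their joint state is a function $D^m\to D$. The others are scratch modules.

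\begin{proposition} (Blocks) \label{block}
For each block of dimension $m$ there is a word $b$ of ordinary labels, using only modules of the block, with the following property. From any state, the possible joint states of the named modules after $b$ are exactly the polymorphisms of arity $m$.
\end{proposition}
\pf
Let $R\in\Gamma$ have arity $r$, and let $i_1,\dots,i_{2r}$ be named modules, not necessarily distinct. Copy $i_1,\dots,i_r$ to $r$ scratch modules, apply $R$ to these, and synchronize them with $i_{r+1},\dots,i_{2r}$, respectively. This word changes only scratch modules. It can be executed from a state $x$ if and only if $(x_{i_1},\dots,x_{i_{2r}})\in R$.

The word $b$ loads all named modules. It then performs this test for every $R$ and every list of $2r$ names that belongs to $R$ in each of the $m$ coordinates. The functions that pass all tests are, by definition, the polymorphisms.
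\epf

Consider a uniform $k$-modular supervisor for $G^n$. A {\em configuration} $\sigma$ assigns a state to each cluster. Let $\sigma_0$ be the initial configuration, and let $\sigma\cdot w$ be the configuration reached from $\sigma$ by $w$. An increasing bijection $\varphi:U\to U'$ between sets of modules acts on labels by renaming scopes. Write $\sigma\sim_\varphi\sigma'$ if $\sigma(I)=\sigma'(\varphi(I))$ for all clusters $I\subseteq U$. Uniformity gives $\sigma_0\sim_\varphi\sigma_0$. The next fact is the substructure lemma of \cite{GMS,ZS} in our setting.

\begin{proposition} (Renaming) \label{sub}
Let $\sigma\sim_\varphi\sigma'$, and let $w$ and $e$ use only modules of $U$. Then $\sigma\cdot w\sim_\varphi\sigma'\cdot\varphi(w)$. A cluster $I\subseteq U$ vetoes $e$ in $\sigma\cdot w$ if and only if $\varphi(I)$ vetoes $\varphi(e)$ in $\sigma'\cdot\varphi(w)$.
\end{proposition}
\pf
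The rules of a cluster in $U$ for a label over $U$ read only clusters in $U$. By uniformity they agree with the renamed rules. The claim follows by induction on the length of $w$.
\epf

We use the Hales--Jewett theorem \cite{HJ}. For all $q$ and $C$ there is $h$ with the following property. For every coloring of $\{1,\dots,q\}^h$ with $C$ colors, there is a word $\lambda\in\{1,\dots,q,*\}^h$ containing $*$ such that $\lambda(1),\dots,\lambda(q)$ have the same color. Here $\lambda(i)$ is obtained by replacing every $*$ by $i$.

The proof below finds, inside a block, two lists of modules that look alike to all clusters but have different joint estimates. It does so in $k+1$ blocks in turn, so that a vetoing cluster must miss one of the blocks.

\begin{proposition} (Necessity for uniform supervisors) \label{nec}
Let $k\ge2$, and suppose that $\Gamma$ has no near-unanimity polymorphism of arity $k+1$. For every $c$ there is $n$ such that no uniform $k$-modular supervisor of size $c$ is maximally permissive for $G^n$.
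\end{proposition}
\pf
{\em Step 1: the algebraic obstruction.}
Let $N\subseteq D^{k+1}$ consist of the tuples in which some value occurs at least $k$ times. For $t\in N$, let $\mu(t)$ be that value. Each $t\in N$ differs from $\mu(t)$ in at most one position. Hence
\begin{equation}\label{free}
\text{for each } M\subseteq N \text{ with } |M|\le k \text{ there is } i \text{ with } t_i=\mu(t) \text{ for all } t\in M.
\end{equation}
Let $T\subseteq D^N$ be the nonempty set of restrictions to $N$ of the polymorphisms of arity $k+1$. By assumption, $\mu\notin T$. List $N$ as $t^1,t^2,\dots$, and let $s$ be least such that no member of $T$ agrees with $\mu$ on $t^1,\dots,t^s$. Put $d=\mu(t^s)$ and
\[
V=\{y(t^s): y\in T \text{ agrees with }\mu\text{ on } t^1,\dots,t^{s-1}\}.
\]
Then $V\ne\emptyset$ and $d\notin V$.

{\em Step 2: the modules.}
Module $1$ is called the {\em flag}. It is followed by consecutive blocks $B_1,\dots,B_{k+1}$. Let $P_j$ be the set of modules before $B_j$, including the flag, and let $F_j$ be the set of modules after $B_j$. The block $B_j$ has dimension $k+1+h_j$, where $h_j$ is given by the Hales--Jewett theorem for $q=k+1$ and
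\[
C_j=c^{(k+1)2^{|P_j|+|N|}}
\]
colors. This defines the blocks one after another, and hence $n$. Suppose that a uniform $k$-modular supervisor of size $c$ is maximally permissive for $G^n$.

Let $b_j$ be the word of Proposition \ref{block} for $B_j$, and let $w_0$ load the flag. We construct words $v_j$ and $v'_j$ over $\{1\}\cup B_j$, and put $w_j=w_{j-1}b_jv'_j$.

{\em Step 3: two lists that look alike.}
Suppose that $w_{j-1}$ is defined. Put $\sigma=\sigma_0\cdot w_{j-1}b_j$ and $h=h_j$. No module of $F_j$ has been used so far. For a cluster $I\cup H$ with $I\subseteq P_j\cup B_j$ and $H\subseteq F_j$, the state $\sigma(I\cup H)$ therefore depends only on $I$ and $|H|$. To see this, apply Proposition \ref{sub} to $\sigma_0$ and to the increasing map that fixes $P_j\cup B_j$ and takes $H$ to another subset of $F_j$ of the same size.

For $u\in\{1,\dots,k+1\}^h$ and $t\in N$, let $g_u(t)$ be the module of $B_j$ named
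\[
(t_1,\dots,t_{k+1},\,t_{u_1},\dots,t_{u_h}).
\]
Color $u$ by the table of the states $\sigma(Y\cup g_u(M)\cup H)$, where $Y\subseteq P_j$, $M\subseteq N$, $H\subseteq F_j$, and $|Y|+|M|+|H|\le k$. The table can be indexed by $Y$, $M$, and $|H|$, so there are at most $C_j$ colors. Let $\lambda$ be given by the Hales--Jewett theorem.

Put $g=g_{\lambda(1)}$. Define $g'(t)$ like $g(t)$, but with $\mu(t)$ in the positions that correspond to $*$. By (\ref{free}), on each $M\subseteq N$ with $|M|\le k$, the map $g'$ coincides with some $g_{\lambda(i)}$. Since $\lambda(i)$ and $\lambda(1)$ have the same color,
\[
\sigma(Y\cup g'(M)\cup H)=\sigma(Y\cup g(M)\cup H)
\]
for all $Y,M,H$ as above. Let $\varphi_j$ fix $P_j\cup F_j$ and map $g'(t)$ to $g(t)$ for each $t\in N$. Both names begin with $t$, so $\varphi_j$ is an increasing bijection onto its image. We have shown that
\begin{equation}\label{alike}
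\sigma_0\cdot w_{j-1}b_j\ \sim_{\varphi_j}\ \sigma_0\cdot w_{j-1}b_j .
\end{equation}

{\em Step 4: their estimates differ.}
After $b_j$, the named modules hold an arbitrary polymorphism $f$ of arity $k+1+h$. The map $t\mapsto f(g(t))$ arises from $f$ by identifying arguments, so it belongs to $T$. Every member of $T$ is obtained, both on $g(N)$ and on $g'(N)$, from an $f$ that depends only on its first $k+1$ arguments. If $f$ is the projection to a position that corresponds to $*$, then $f(g'(t))=\mu(t)$ for all $t$. Thus the possible joint states of $g(N)$ form exactly $T$, while those of $g'(N)$ include $T\cup\{\mu\}$.

Let $v'_j$ apply $\rd_{\mu(t^i)}$ to $g'(t^i)$ for $i=1,\dots,s-1$, and then synchronize $g'(t^s)$ with the flag. Put $v_j=\varphi_j(v'_j)$. Neither $b_jv_j$ nor $b_jv'_j$ changes the flag. The word $b_jv_j$ can be executed exactly when the state of the flag is in $V$. The word $b_jv'_j$ can be executed exactly when it is in a certain set $V'_j\supseteq V\cup\{d\}$.

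{\em Step 5: the contradiction.}
After $w=w_{k+1}$, the possible states of the flag form the set $\bigcap_jV'_j$, which contains $d$. By (\ref{probe}), some cluster $I$ vetoes $\probe_{1,d}$ after $w$. Since $|I|\le k$, it is disjoint from some block $B_j$.

Let $\hat w$ be obtained from $w$ by replacing $v'_j$ by $v_j$. The part of $w$ after $v'_j$ uses only the flag and $F_j$. Hence $\varphi_j$ fixes that part, and it also fixes $I$ and $\probe_{1,d}$. By (\ref{alike}) and Proposition \ref{sub}, the cluster $I$ vetoes $\probe_{1,d}$ after $\hat w$ as well. But after $\hat w$ the possible states of the flag form the set
\[
V\cap\bigcap_{i\ne j}V'_i=V .
\]
This set is nonempty and does not contain $d$, which contradicts (\ref{probe}).
\epf

\begin{proposition} (From local decisions to uniformity) \label{ramsey}
If every $G^n$ has a maximally permissive $k$-modular supervisor of size $c$ with local decisions, then every $G^n$ has a uniform one of size $c$.
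\end{proposition}
\pf
Put $m=k+\rho$, and consider the given supervisor for $G^{n'}$ with $n'$ large. Color each set $U$ of $m$ modules by the initial states of the clusters in $U$ and by the rules of all pairs $(I,e)$ with $I\cup J_e\subseteq U$, after renaming $U$ increasingly to $\{1,\dots,m\}$. The number of colors does not depend on $n'$. By Ramsey's theorem, for large $n'$ there are $n+m$ modules all of whose $m$-element subsets have the same color.

Keep the first $n$ of these modules and the clusters they contain. Any set of at most $m$ kept modules is an initial segment of one of the equally colored sets. Hence the kept components form a uniform supervisor for a copy of $G^n$. On words over the kept modules, they evolve as in the original supervisor. Since decisions are local, they also issue all the vetoes. The estimates of the kept modules are the same in both plants, so Proposition \ref{mono} shows that the new supervisor is maximally permissive.
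\epf

Proposition \ref{suff} shows that (1) implies (2) and (3). Proposition \ref{nec} shows that (2) implies (1). Propositions \ref{ramsey} and \ref{nec} together show that (3) implies (1). This proves Theorem \ref{main}.

\section{Memory of Maximally Permissive Supervisors}

We use two results of universal algebra.

\begin{theorem} \label{alg}
Let $\Gamma$ be a finite set of relations on a finite set $D$.
\begin{enumerate}
\item[(i)] {\rm \cite{BIM}} An $\ell$-edge operation on $D$ preserves at most $2^{O(n^\ell)}$ subsets of $D^n$.
\item[(ii)] {\rm \cite{Ba18,Day}} Suppose that $\Gamma$ has no edge polymorphism. Then there are an invariant relation $W\subseteq D^h$, invariant equivalence relations $\alpha,\beta,\gamma$ on $W$ with $\alpha\cap\beta\subseteq\gamma\subseteq\alpha$, and $a_0,b_0,a_1,b_1\in W$ such that
\[
a_0\,\alpha\,b_0,\quad a_0\,\beta\,a_1,\quad b_0\,\beta\,b_1,\quad a_1\,\gamma\,b_1,\quad (a_0,b_0)\notin\gamma .
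\]
\end{enumerate}
\end{theorem}

Part (ii) is obtained from the cited papers as follows. By \cite{Ba18}, the algebra of polymorphisms generates a variety that is not congruence modular. Let $W$ be the free algebra of this variety on $a_0,a_1,b_1,b_0$, which is a subalgebra of a finite power of $D$. Let $\alpha$ be the congruence generated by $(a_0,b_0)$ and $(a_1,b_1)$, let $\beta$ be generated by $(a_0,a_1)$ and $(b_0,b_1)$, and let $\gamma$ be generated by $\alpha\cap\beta$ and $(a_1,b_1)$. If $(a_0,b_0)$ were in $\gamma$, the variety would have Day terms and would be congruence modular \cite{Day}.

It is known that, without an edge polymorphism, there are doubly exponentially many invariant relations \cite{BIM}. This does not give our lower bound, because producing an arbitrary invariant relation as in Proposition \ref{block} may take far more than $O(n)$ modules. We instead obtain a disjunction from the failure of modularity, in the spirit of \cite{BCV,CV}, and evaluate it with a constant number of auxiliary modules.

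\medskip
\noindent{\bf Proof of Theorem \ref{memory}}
The estimate $X(we)$ is determined by $X(w)$ and $e$, and $S^*(w)$ is determined by $X(w)$. Hence $S^*$ is realized by an automaton whose states are the estimates. If $\Gamma$ has an $\ell$-edge polymorphism, Proposition \ref{inv} and Theorem \ref{alg}(i) bound their number by $2^{O(n^\ell)}$.

Suppose now that $\Gamma$ has no edge polymorphism, and take the objects of Theorem \ref{alg}(ii). Define a relation on $W$ by
\[
\Theta(v,p,q)\iff(\exists p',q'\in W)\ \ v\,\alpha\,p',\ \ p'\,\gamma\,q',\ \ p\,\beta\,p',\ \ q\,\beta\,q' .
\]
It is invariant, since it is built from invariant relations by conjunction and existential quantification. A {\em chain} for $v_1,\dots,v_s$ from $p$ to $q$ is a sequence $p=p_0,p_1,\dots,p_s=q$ with $\Theta(v_j,p_{j-1},p_j)$ for all $j$.

We claim that, for $s\ge1$ and $v_1,\dots,v_s\in\{a_0,a_1\}$, there is a chain from $a_0$ to $b_0$ if and only if some $v_j$ equals $a_1$.

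For $i=0,1$, the witnesses $p'=q'=a_i$ give $\Theta(a_i,a_0,a_0)$, and the witnesses $p'=q'=b_i$ give $\Theta(a_i,b_0,b_0)$. The witnesses $p'=a_1$, $q'=b_1$ give $\Theta(a_1,a_0,b_0)$. This proves the ``if'' part. Conversely, suppose that all $v_j$ equal $a_0$ and that a chain exists, with witnesses $p'_j,q'_j$. Since $\gamma\subseteq\alpha$, all witnesses lie in the $\alpha$-class of $a_0$, and so does $b_0$. The pairs $(a_0,p'_1)$, $(q'_j,p'_{j+1})$, and $(q'_s,b_0)$ therefore lie in $\alpha\cap\beta\subseteq\gamma$. Together with $p'_j\,\gamma\,q'_j$, this gives $a_0\,\gamma\,b_0$, a contradiction. The claim is proved.

Membership in $\Theta\subseteq D^{3h}$ can be tested with one fixed block. Write the tuples of $\Theta$ as the rows of a matrix, and take a block of dimension $|\Theta|$. Each column of the matrix names a module of the block. After the word of Proposition \ref{block}, the possible joint states of these modules are exactly the tuples of $\Theta$: invariance gives one inclusion, and the projections give the other. Synchronizing them with $3h$ modules outside the block tests whether those modules hold a tuple of $\Theta$. The test changes nothing outside the block, and the block can be reused.

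Call a group of $h$ modules a register. Take registers $v_1,\dots,v_{2s},p,q$, two work registers, and the test block. These fit into $G^n$ for some $s=\Omega(n)$. Let $\mathcal C$ be any family of $s$-element subsets of $\{1,\dots,2s\}$. The word $w_{\mathcal C}$ first loads all registers. For each $C\in\mathcal C$ in turn, it then checks that there is a chain for $(v_i)_{i\in C}$ from $p$ to $q$. To do so, it loads the inner elements of the chain alternately into the two work registers and tests $\Theta$ at each step.

The projection of $X(w_{\mathcal C})$ to $v_1,\dots,v_{2s},p,q$ consists of the values for which all these chains exist. By the claim, it contains the point with $p=a_0$, $q=b_0$, and all $v_i=a_1$. Hence $w_{\mathcal C}$ is feasible. For an $s$-element set $C_0$, consider the point with $p=a_0$, $q=b_0$, $v_i=a_0$ for $i\in C_0$, and $v_i=a_1$ otherwise. By the claim, it belongs to the projection if and only if $C_0\notin\mathcal C$. Different families thus give different estimates. By Proposition \ref{sep}, every realization of a maximally permissive supervisor for $G^n$ has at least
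\[
2^{\binom{2s}{s}}=2^{2^{\Omega(n)}}
\]
states.
\epf

\section{Concluding remarks}

For mutually controllable modules that exchange hidden data in observed interactions, the polymorphisms of the library determine which of three regimes maximally permissive control falls into. Near unanimity gives the exact cluster size at which bounded supervisors suffice, provided that they are uniform or have local decisions. Whenever such supervisors exist, exchanging state estimates already achieves the optimum. Edge operations mark the boundary between polynomial and exponential total memory.

Several cases are not covered. In case (b) of Corollary \ref{tri}, we do not know whether bounded supervisors can succeed if they are both tailored to the plant and allowed to veto as non-participants. The lower bounds use the basic interactions, and some such assumption is needed, since modules that share no events can be controlled separately whatever their polymorphisms are. Libraries without synchronization on a value, interactions whose occurrence is itself unobserved, and nonblocking control are outside the scope of this paper.

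\end{document}
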